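# An Exact Condition for Concavity and Monotonicity in Multi-Cell Groundwater Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a finite-horizon groundwater model with any number of cells joined by random linear flows. Benefits are concave, and the cost of pumping is the integral of a continuous nonincreasing marginal cost. For one cell, Huh, Krishnamurthy and Weber proved that a convex marginal cost makes each period's problem concave and the optimal withdrawal nondecreasing in the stock. We show that, for any number of cells, each of these properties holds for all concave benefits if and only if one explicit function is concave. For one cell this condition is strictly weaker than theirs. When the cells share a smooth marginal cost profile $\gamma$ with $\gamma'<0$, we determine, for each discount factor, exactly which $\gamma$ meet the condition throughout three classes of aquifer. Without discounting, the answers are that $\gamma$ is convex for isolated cells, $-1/\gamma'$ is concave for diffusive flows, and $\gamma$ is logarithmic for arbitrary flows that create no water. Finally, if the aquifer has no bottom and marginal costs are concave (for instance, affine), pumping from a cell is nonincreasing in the stocks of the other cells and in the number of periods to go.

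## 1 Introduction

This paper concerns the optimal pumping of an aquifer whose cells exchange water and receive random recharge. Structural results for the discrete-time problem, which goes back to Burt [3], have mostly been confined to a single cell [7, 8, 9]. Spatial models have been used to study externalities and regulation [1, 2]. Explicit policies on networks are known for a constant price [5], and for particular pairings of growth and utility functions [6]. We ask what can be said when benefits are arbitrary concave functions.

The traditional cost of drawing $w$ from a cell with stock $x$ is
$$C(x,w)=c(x)w. \tag{1}$$
Huh, Krishnamurthy and Weber [7] replace it by
$$C(x,w)=\int_{x-w}^{x}\gamma(z)\,dz. \tag{2}$$
We use (2) in every cell. Write $w^*_{t,i}(x)$ for the largest optimal withdrawal from cell $i$ in period $t$, given the vector of stocks $x$. The properties of interest are these.

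- **Property** (a): the objective in each period is concave in the vector of withdrawals.
- **Property** (b): $w^*_{t,i}(x)$ is nondecreasing in $x_i$.
- **Property** (c): $x_i-w^*_{t,i}(x)$ is nondecreasing in $x_i$.
- **Property** (d): $w^*_{t,i}(x)$ is nondecreasing in $t$.

For one cell and a nonnegative, nonincreasing, convex $\gamma$, Theorem 1 of [7] gives (a)–(c), and its corollary gives (d). Krishnamurthy [9] goes on to treat a wider family of single-cell models by lattice methods. To our knowledge, no necessary and sufficient condition for (a) or (b) has been given, even for one cell.

Our Theorem 1 gives such a condition for any number of cells. Sufficiency comes from the induction of [7]. Necessity requires a construction and a fixed-point argument, and it shows that a violation can always be seen in two periods. Theorem 2 converts the condition into a classification of smooth costs. It shows that convexity of $\gamma$ ceases to be the right assumption once water moves between cells. Theorem 3 treats (d) and the effect of one cell on another, when marginal costs are concave and there is no bottom. In particular, (a)–(d) all hold in the bottomless model with Darcy flow and a cost that is affine in the head. We also give an example in which (d) fails under (1), a point left open in [7].

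## 2 Model

There are $n$ cells and $T$ periods. Stocks lie in $X=I^n$, where $I=\mathbb R$ (no bottom) or $I=[0,\infty)$. Vectors are ordered coordinatewise, and $e_i$ is the $i$th unit vector. In state $x_t$ the manager pumps $w_t\ge0$, leaving $y_t=x_t-w_t\in X$. The next state is
$$x_{t+1}=A_ty_t+R_t .$$
The pairs $(A_t,R_t)$ are independent copies of $(A,R)$. The recharge $R$ is a nonnegative vector. The flow matrix $A$ is nonnegative, and its row sums lie between two positive constants.

Cell $i$ has a continuous concave benefit function $B_i$ on $[0,\infty)$, with $B_i(0)=0$. Its pumping cost is $\Gamma_i(x_i)-\Gamma_i(x_i-w_i)$. Here $\Gamma_i$ is continuous and concave on $I$, with a continuous derivative $\gamma_i$ on the interior of $I$. Put $B(w)=\sum_iB_i(w_i)$ and $\Gamma(x)=\sum_i\Gamma_i(x_i)$. We do not require $\gamma_i\geq 0$ or that $B_i$ be nondecreasing.

Two assumptions keep the problem finite.

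- If $I=\mathbb R$, then $\lim_{u\to\infty}B_i'(u)<\lim_{z\to-\infty}\gamma_i(z)$, where $B_i'$ is the right derivative. This says that the myopic withdrawal is finite.
- For some $q\ge1$ and $K$, we have $E|R|^q<\infty$ and $\gamma_i(z)\ge-Kz^{q-1}$ for $z\ge1$. For nonnegative costs, a finite mean recharge is enough.

The model of [7], where such finiteness is implicit, is the case $n=1$, $A=1$, $I=\mathbb R$.

With discount factor $\delta\in(0,1]$ and $V_{T+1}=0$, the value function is $V_t(x)=\max_wU_t(x,w)$, the maximum being over feasible $w$, where
$$U_t(x,w)=B(w)-\Gamma(x)+\Gamma(x-w)+\delta E[V_{t+1}(A(x-w)+R)].$$
The function that decides Properties (a) and (b) is
$$H(y)=\Gamma(y)-\delta E[\Gamma(Ay+R)]. \tag{3}$$
It is finite and continuous on $X$, by dominated convergence. It involves neither the benefits nor the horizon.

EXAMPLE. Let $n=1$ and $A=1$. If $\gamma$ is convex, then
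$$H(y)=(1-\delta)\Gamma(y)-\delta E[\Gamma(y+R)-\Gamma(y)]$$
is concave, as observed in [7]. The converse is far from true. Suppose $E[e^{-R}]\le1/2$, and take $\gamma(z)=\int_z^\infty e^{-u}k(u)\,du$, where $k$ is continuous with values in $[1,2]$. Then
$$H''(y)\le-e^{-y}+2\delta e^{-y}E[e^{-R}]\le0 .$$
If $k$ is nowhere differentiable, this positive decreasing $\gamma$ is convex on no interval.

EXAMPLE. Property (d) can fail under (1), even for one cell. As in [7], take $c(x)=10-x$ and $B(w)=5w-w^2/4$ up to $w=10$, with $B$ constant thereafter. Let $T=3$, $\delta=1/8$ and $R=3/2$. From an initial stock of $6$, the stock at the start of each period is at most $9$. So $c>0$, and withdrawals above $10$ may be ignored.

Use $s=x-5$ as the state. The reward is $sw-w^2/4$, and $V_3=(s^+)^2$. The period-2 objective is strictly concave, and its first-order condition gives

| range | $w_2^*$ | $V_2'(s)$ |
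|---|---|---|
| $s\le 1/2$ | $0$ | $(s+3/2)^+/4$ |
| $1/2\le s\le3/2$ | $3s-3/2$ | $5s/2-3/4$ |
| $3/2\le s\le5/2$ | $2s$ | $2s$ |

At $s=1$ the period-1 objective has derivative $1-w/2-V_2'(5/2-w)/8$. This is strictly decreasing, because $V_2'$ has slope at most $5/2$, and it vanishes at $w=5/3$. Thus at $x=6$ we have $w_1^*=5/3>3/2=w_2^*$.

## 3 Analysis

Following [7], put $W_t=V_t+\Gamma$, and define
$$g_t(y)=\Gamma(y)+\delta E[V_{t+1}(Ay+R)]=H(y)+\delta E[W_{t+1}(Ay+R)]. \tag{4}$$
Then $U_t(x,w)=B(w)+g_t(x-w)-\Gamma(x)$, and
$$W_t(x)=\max\{B(x-y)+g_t(y):\ y\in X,\ y\le x\}. \tag{5}$$
Let $m_i(z)$ be the myopic withdrawal, that is, the largest feasible maximizer $u$ of $B_i(u)+\Gamma_i(z-u)$. By our assumptions it is finite and locally bounded in $z$.

**Lemma 1.** *Each $V_t$ is continuous and nondecreasing, with $0\le V_t(x)\le K_t(1+|x|^q)$ for a constant $K_t$. The maximizers of $U_t(x,\cdot)$ form a nonempty compact set whose graph in $x$ is closed. Every maximizer satisfies $w_i\le m_i(x_i)$ for all $i$.*

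*Proof.* Suppose the assertions about the value function hold for $V_{t+1}$. Then $E[V_{t+1}(Ay+R)]$ is continuous and nondecreasing in $y$. If $w_i>m_i(x_i)$, lowering $w_i$ to $m_i(x_i)$ strictly raises the current reward and does not lower the future one. So, locally in $x$, the maximization can be confined to a fixed box. Berge's maximum theorem gives continuity of $V_t$ and the assertions about maximizers.

A withdrawal feasible at $x$ is feasible at $x'\ge x$, where it costs no more and leaves more. Hence $V_t$ is nondecreasing. Taking $w=0$ shows that $V_t\ge0$.

For the upper bound, $W_T$ is concave by (5), since $g_T=\Gamma$. It therefore lies below an affine function. As $V_T=W_T-\Gamma$ is nondecreasing, the growth assumption on $\gamma_i$ gives the bound for $V_T$. For earlier periods use $V_t(x)\le V_T(x)+\delta E[V_{t+1}(Ax+R)]$. □

In the next theorem, part (ii) is Property (a), and part (iii) consists of Properties (b) and (c). By the first example, the forward implication contains Theorem 1 of [7].

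**Theorem 1.** *If $H$ is concave on $X$, then for all benefit functions and all $t\le T$:*

(i) *$V_t$ is nondecreasing;*

(ii) *$U_t(x,w)$ is concave in $w$;*

(iii) *$w^*_{t,i}(x)\le w^*_{t,i}(x+\epsilon e_i)\le w^*_{t,i}(x)+\epsilon$ for all $x$, $i$ and $\epsilon>0$;*

(iv) *$V_t+\Gamma$ is concave.*

*Conversely, suppose $H$ is not concave and $T\ge2$. Then there are strictly concave, continuously differentiable benefit functions for which* (ii), *the first inequality of* (iii), *and* (iv) *all fail at $t=T-1$. These functions can be chosen increasing if every $\gamma_i$ is positive, or if $n=1$, $A=1$ and $\gamma_1\ge0$.*

*Proof.* Suppose $H$ is concave. Part (i) is in Lemma 1. The function $W_{T+1}=\Gamma$ is concave. If $W_{t+1}$ is concave, then so is $g_t$ by (4), which gives (ii). The maximand in (5) is then jointly concave on a convex set, so $W_t$ is concave. This proves (ii) and (iv) by induction.

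For (iii), put $x'=x+\epsilon e_i$. Let $w$ and $w'$ be optimal at $x$ and $x'$, leaving stocks $y$ and $y'$.

Suppose first that $w_i'>w_i+\epsilon$, so that $y_i'<y_i$. It is then feasible to leave $y'$ at $x$ and $y$ at $x'$. This exchange alters the sum of the two objectives by
$$B_i(w_i+\epsilon)+B_i(w_i'-\epsilon)-B_i(w_i)-B_i(w_i')\ \ge\ 0. \tag{6}$$
So withdrawing $w_i'-\epsilon>w_i$ from cell $i$ is also optimal at $x$. Choosing $w$ and $w'$ with largest $i$th coordinates gives the second inequality of (iii). This argument makes no use of $H$. If $B_i$ is strictly concave, then (6) is strict, and hence
$$w_i'\le w_i+\epsilon\quad\text{for every pair of maximizers } w,\ w'. \tag{7}$$

Suppose next that $w_i=w^*_{t,i}(x)>w^*_{t,i}(x')=w_i'$. Then $\theta=\epsilon/(y_i'-y_i)$ lies in $(0,1)$. Leave $(1-\theta)y+\theta y'$ at $x'$, and $\theta y+(1-\theta)y'$ at $x$. The withdrawals from cell $i$ become $w_i$ at $x'$ and $w_i'$ at $x$. Those from any other cell $j$ become $(1-\theta)w_j+\theta w_j'$ and $\theta w_j+(1-\theta)w_j'$. Both decisions are feasible, and by concavity of $g_t$ and the $B_j$ the sum of the objectives does not fall. Both are therefore optimal, so $w^*_{t,i}(x')\ge w_i$. This contradiction completes (iii).

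Now suppose $H$ is not concave. We shall design benefits for which a certain interior stock $y$ is never left after optimal pumping. A fixed-point argument will then force the policy to jump. Write $g=g_{T-1}$.

*Step 1: a point of strict convexity.* Since $H$ is continuous, it lies strictly below its chord somewhere on a segment in the interior of $X$. Parametrize the segment by arc length $\tau\in[0,\ell]$, with unit direction $v$. Subtract the chord from $H$ and add $\eta\tau(\ell-\tau)/2$. For small $\eta>0$ the result has a negative minimum, which is attained at an interior point $y$ of the segment. Consequently
$$H(y+sv)+H(y-sv)-2H(y)\ge\eta s^2\quad\text{for all small } s. \tag{8}$$

*Step 2: the last period.* By the bounds on the row sums of $A$, there are $\zeta$ and $\rho>0$, with $\zeta-2\rho$ interior to $I$, such that almost surely all coordinates of $Ay'+R$ are at least $\zeta$ for all $y'$ near $y$. Choose a constant $L$ with $|Av|^2\le L$ almost surely, and $\mu>0$ with $\mu(1+L)<\eta$.

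For each $i$, choose a strictly decreasing $\mu$-Lipschitz function $b_i$ on $[0,\infty)$ with
$$b_i(2\rho)>\gamma_i(\zeta-2\rho),\qquad \lim_{u\to\infty}b_i(u)<\gamma_i(y_i).$$
If $\gamma_i(y_i)>0$, take $b_i$ positive. Set $B_i'=b_i+\beta_i$, where $\beta_i$ is continuous, nonincreasing and zero on $[\rho,\infty)$. We specify $\beta_i$ in Step 3. These benefits satisfy the assumptions of Section 2.

We have $W_T(z)=\sum_if_i(z_i)$, where $f_i(z)=\max_u\{B_i(u)+\Gamma_i(z-u)\}$ is concave. For $z\ge\zeta$ the maximand has positive derivative at $u=2\rho$, so the maximizer exceeds $2\rho$. Hence, on $[\zeta,\infty)$, the choice of $\beta_i$ affects $f_i$ only through an additive constant. Moreover, shifting $z$ and the maximizer by the same amount gives
$$f_i(z+s)+f_i(z-s)-2f_i(z)\ge-\mu s^2\qquad(z\ge\zeta,\ |s|\le\rho).$$
In particular, the concave function $f_i$ is differentiable at every $z\ge\zeta$. By (4) and (8),
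$$g(y+sv)+g(y-sv)-2g(y)\ge(\eta-\mu L)s^2\quad\text{for all small } s. \tag{9}$$

Both $\Gamma(A\,\cdot+R)$ and $W_T(A\,\cdot+R)$ are concave and almost surely differentiable at $y$. Their expectations are finite, and so have partial derivatives at $y$, by monotone convergence of difference quotients. Thus $\lambda_i=\partial g(y)/\partial y_i$ exists. It does not depend on the choice of $\beta_1,\dots,\beta_n$.

*Step 3: the stock $y$ is never optimal.* If $\lambda_i<b_i(0)$, put $\beta_i=0$. Otherwise let $\beta_i$ equal the positive constant $\lambda_i-b_i(\rho/4)$ on $[0,\rho/2]$. In either case $B_i'(0)>\lambda_i$, and $B_i'$ is $\mu$-Lipschitz near any point at which it equals $\lambda_i$.

Consider any $w$ with positive coordinates such that each $B_i'$ is $\mu$-Lipschitz near $w_i$, and put $x=y+w$. By (9), for small $s\ne0$,
$$U_{T-1}(x,w+sv)+U_{T-1}(x,w-sv)-2U_{T-1}(x,w)\ge(\eta-\mu L-\mu)s^2>0. \tag{10}$$
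Taking every $w_i=2\rho$ shows that (ii) fails.

Suppose that some $w\ge 0$ were optimal at $y+w$ in period $T-1$. Since $B_i'(0)>\lambda_i$ and $y$ is interior, the first-order conditions give $w_i>0$ and $B_i'(w_i)=\lambda_i$ for every $i$. Then (10) applies and contradicts optimality. So there is no such $w$.

*Step 4: the policy jumps.* Choose $M$ with $B_i'(M)<\gamma_i(y_i)$ for all $i$. Then $m_i(z)\le M$ whenever $z\le y_i+M$. Suppose the period-$(T-1)$ maximizer were unique in every state. By Lemma 1, the map $w\mapsto w^*_{T-1}(y+w)$ would be a continuous map of $[0,M]^n$ into itself. Brouwer's theorem would give it a fixed point, contrary to Step 3.

Hence, for some $x$ and $i$, there are maximizers at $x$ with $i$th coordinates $u^-<u^+=w^*_{T-1,i}(x)$. Let $0<\epsilon<u^+-u^-$. By (7),
$$w^*_{T-1,i}(x+\epsilon e_i)\le u^-+\epsilon<w^*_{T-1,i}(x),$$
so the first inequality of (iii) fails. Next, at $x+\epsilon e_i$ and $x-\epsilon e_i$, leave the stocks that these two maximizers respectively leave at $x$. This gives
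$$W_{T-1}(x+\epsilon e_i)+W_{T-1}(x-\epsilon e_i)-2W_{T-1}(x)\ge[B_i(u^-+\epsilon)-B_i(u^-)]-[B_i(u^+)-B_i(u^+-\epsilon)].$$
The right side is positive by strict concavity, so (iv) fails.

Finally, our $B_i$ is increasing when $\gamma_i(y_i)>0$. If $n=1$, $A=1$ and $\gamma_1\ge0$, this inequality is automatic. Indeed $H$ is then nondecreasing, and $\gamma_1(y)=0$ would make it constant on $[y,\infty)$, contrary to (8). □

We next ask which costs make $H$ concave without detailed knowledge of the flows. Give cell $i$ a storage coefficient $S_i>0$, so that its head is $x_i/S_i$. Suppose the cells have a common cost profile $\gamma$:
$$\gamma_i(z)=c_i+\gamma(z/S_i). \tag{11}$$
By an *aquifer* we now mean a choice of $n$, $S$, $c$ and the law of $(A,R)$, subject to the assumptions of Section 2. We call it

- *isolated* if $A$ is the identity;
- *conservative* if every column sum of $A$ is at most $1$, so that the flow creates no water;
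- *diffusive* if it is conservative and $AS\le S$.

Darcy flow, in which exchange is proportional to differences of head, is diffusive. In that case $A=\exp(-\Lambda\,\mathrm{diag}(S)^{-1})$ for a weighted graph Laplacian $\Lambda$.

**Theorem 2.** *Fix $\delta$, and let the costs be given by* (11). *Suppose $\gamma$ is continuously differentiable with $\gamma'<0$ on the interior of $I$, and put $\varphi=-1/\gamma'$. Then $H$ is concave for every aquifer in a class below if and only if there is a function $\psi$ of the stated kind with*
$$\delta\psi\le\varphi\le\psi\quad\text{on the interior of } I. \tag{12}$$

(i) *Isolated aquifers: $\psi$ is nondecreasing.*

(ii) *Diffusive aquifers: $\psi$ is concave.*

(iii) *Conservative aquifers: $\psi(u)=ku$ for some $k>0$. This is impossible if $I=\mathbb R$.*

*Proof.* Fix a realization of $(A,R)$ and an interior point $y$. Then $z=Ay+R$ is also interior. The second derivative of $\Gamma(y)-\delta\Gamma(Ay+R)$ in direction $v$ is
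$$Q=-\sum_j\frac{v_j^2}{S_j\varphi(y_j/S_j)}+\delta\sum_i\frac{(Av)_i^2}{S_i\varphi(z_i/S_i)}. \tag{13}$$

For sufficiency, put $p_j=S_j\psi(y_j/S_j)$ and $r_i=S_i\psi(z_i/S_i)$. We claim that
$$\sum_jA_{ij}p_j\le r_i. \tag{14}$$
In cases (i) and (iii) this follows at once from $R\ge0$. In case (ii), the numbers $P_{ij}=A_{ij}S_j/S_i$ have row sums at most $1$, and $z_i/S_i\ge\sum_jP_{ij}\,y_j/S_j$. If $I=\mathbb R$, the positive concave function $\psi$ is constant, and (14) follows. If $I=[0,\infty)$, then $\psi$ is nondecreasing, and it remains concave on setting $\psi(0)=0$. Jensen's inequality, with any missing weight placed at $0$, gives (14).

By the Cauchy–Schwarz inequality and (14),
$$(Av)_i^2\le\Big(\sum_jA_{ij}p_j\Big)\sum_j\frac{A_{ij}v_j^2}{p_j}\le r_i\sum_j\frac{A_{ij}v_j^2}{p_j}.$$
The column sums of $A$ are at most $1$, so $\sum_i(Av)_i^2/r_i\le\sum_jv_j^2/p_j$. Together with (12) this gives $Q\le0$. Concavity extends to the boundary of $X$ by continuity, and is preserved by taking expectations.

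For necessity we use deterministic aquifers with all $S_i=1$. For these, concavity of $H$ means that $Q\le0$.

(i) Take one cell and an arbitrary constant recharge. Then $\delta\varphi(u')\le\varphi(u)$ whenever $u'\le u$. So $\psi(u)=\sup_{u'\le u}\varphi(u')$ satisfies (12).

(ii) Take $R=0$, all $A_{ij}=1/n$, and $v_j=\varphi(y_j)$. Then $Q\le0$ becomes
$$\frac{\delta}{n}\sum_j\varphi(y_j)\le\varphi\Big(\frac1n\sum_jy_j\Big).$$
By repeating points and using continuity, the same holds for every convex combination. So the least concave majorant $\psi$ of $\varphi$ is finite and satisfies (12).

(iii) Take $R=0$ and two groups of cells, of sizes $l$ and $m$. Let each cell send its water in equal shares to the cells of the other group. Put every $y_j=u$, and let $v$ be $1$ on the first group and $0$ on the second. Then $Q\le0$ becomes
$$\delta\,(l/m)\,\varphi(u)\le\varphi(lu/m).$$
If $I=\mathbb R$, this fails for $u=0$ and large $l/m$. If $I=[0,\infty)$, continuity gives $\delta\varphi(u)/u\le\varphi(u')/u'$ for all $u,u'>0$. So (12) holds with $k=\sup_{u>0}\varphi(u)/u$. □

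For $\delta=1$, case (i) says that $\gamma$ is convex. Among these smooth costs, the hypothesis of [7] is thus exactly what isolated cells require if neither discounting nor the recharge law is used. Case (ii) says that $-1/\gamma'$ is concave. Without a bottom this forces $\gamma$ to be affine. With a bottom it also admits $c-u^\alpha$ for $0<\alpha<1$, and $c-\log(1+u)$. Case (iii) leaves only $\gamma(u)=c-k^{-1}\log u$.

For any $\delta$, a concave $\psi$ grows at most linearly, so (ii) forces $\gamma(u)\to-\infty$ as $u\to\infty$. Hence *every* positive $\gamma$ covered by Theorem 2, convex or not, violates (a) and (b) on some diffusive aquifer, for some increasing benefits. This conclusion depends on heads being unbounded; see the remark at the end of this section.

Our last result concerns the interaction between cells, and Property (d). The case $n=1$ of part (i) already follows from the arguments in [7].

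**Theorem 3.**

(i) *Suppose that $n=1$, or that $I=\mathbb R$ and every $\gamma_i$ is concave. Then the vector $w_t^*(x)$ is optimal, and $x-w_t^*(x)$ is nondecreasing in $x$. In particular, $w^*_{t,i}$ is nonincreasing in $x_j$ for $j\ne i$. Also, $w_t^*(x)\le w_{t+1}^*(x)$ for $t<T$.*

(ii) *Suppose that $I=\mathbb R$, the aquifer is diffusive, and $\gamma_i(z)=c_i-kz/S_i$ with $k>0$. Then Properties* (a)–(d) *hold, and $w_t^*(x+\epsilon S)\ge w_t^*(x)$ for all $\epsilon>0$.*

(iii) *Suppose that $I=\mathbb R$, $T\ge2$, and $\gamma$ is not concave. Then there are a diffusive two-cell aquifer with $\gamma_1=\gamma_2=\gamma$, and benefit functions, for which $w^*_{T-1,2}$ fails to be nonincreasing in $x_1$.*

In the setting of (ii), more water in one cell weakly reduces pumping from each of the others. Nevertheless, an equal rise in all heads weakly increases pumping everywhere.

The proof uses a comparison argument of the type due to Topkis [13]. Write $g\succeq h$ if
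$$g(y\vee y')+h(y\wedge y')\ge g(y)+h(y')\quad\text{for all } y,y'\in X .$$
Thus $g\succeq g$ means that $g$ is supermodular. If $h$ is supermodular and $g-h$ is nondecreasing, then $g\succeq h$. Conversely, $g\succeq h$ implies that $g-h$ is nondecreasing. Let $P(g,x)$ denote problem (5) with $g$ in place of $g_t$, and let $\mathcal Mg(x)$ be its value.

**Lemma 2.** *Suppose that $g\succeq h$ and that all the maxima are attained. Then $\mathcal Mg\succeq\mathcal Mh$. If $x\ge x'$, $y$ solves $P(g,x)$ and $y'$ solves $P(h,x')$, then $y\wedge y'$ solves $P(h,x')$.*

*Proof.* Take any $x,x'$, with respective solutions $y,y'$. Then $y\vee y'$ is feasible at $x\vee x'$, and $y\wedge y'$ is feasible at $x\wedge x'$. In each cell, the two new withdrawals have the same sum as the two old ones and lie between them. By concavity the total benefit does not fall. Since $g\succeq h$,
$$\mathcal Mg(x\vee x')+\mathcal Mh(x\wedge x')\ge\mathcal Mg(x)+\mathcal Mh(x').$$
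If $x\ge x'$, the two sides are equal, so both new decisions are optimal. □

*Proof of Theorem 3.* (i) We first show that every $g_t$ is supermodular. This is trivial for $n=1$.

Let $I=\mathbb R$ and let the $\gamma_i$ be concave. Assume inductively that $V_{t+1}$ is convex and supermodular. Changing one coordinate at a time shows that
$$V_{t+1}(z+a)-V_{t+1}(z)\ \text{ is nondecreasing in } z,\ \text{ for every } a\ge0. \tag{15}$$
(This is directional convexity; see [11].) Since $A\ge0$, the function $E[V_{t+1}(Ay+R)]$ also has property (15), and so is supermodular. As $\Gamma$ is separable, $g_t$ is supermodular. By Lemma 2, so are $W_t$ and $V_t$. For fixed $w$, the current reward
$$B(w)-\sum_i\int_0^{w_i}\gamma_i(x_i-s)\,ds$$
is convex in $x$, and so is the future reward. The feasible withdrawals do not depend on $x$. Hence $V_t$ is convex, which completes the induction.

Apply Lemma 2 with $g=h=g_t$. With $x=x'$, it shows that the compact set of solutions is closed under $\wedge$. Its least element is therefore $x-w_t^*(x)$. With $x\ge x'$, it shows that this element is nondecreasing in $x$.

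Next, $V_T-V_{T+1}$ is nondecreasing. If $V_{t+1}-V_{t+2}$ is nondecreasing, then so is $g_t-g_{t+1}$, and therefore $g_t\succeq g_{t+1}$. Lemma 2 now gives $x-w_t^*(x)\ge x-w_{t+1}^*(x)$. It also shows that $V_t-V_{t+1}=W_t-W_{t+1}$ is nondecreasing, so the induction continues.

(ii) Here $\varphi$ is constant. Theorems 1 and 2 give (a)–(c), and part (i) gives (d). Let $\mathbf 1$ be the vector of ones, and note that
$$\Gamma(x+\epsilon S)-\Gamma(x)=\text{const}-k\epsilon\,\mathbf 1\cdot x .$$
We show by induction that $D_t(x)=W_t(x+\epsilon S)-W_t(x)$ is nonincreasing. This holds for $t=T+1$. Assume it for $t+1$, and put $h(y)=g_t(y+\epsilon S)$ and $z=Ay+R$. Then
$$\begin{aligned}h(y)-g_t(y)={}&\text{const}-k\epsilon\big(\mathbf 1\cdot y-\delta E[\mathbf 1\cdot Ay]\big)+\delta E[D_{t+1}(z)]\\&-\delta E\big[V_{t+1}(z+\epsilon S)-V_{t+1}(z+\epsilon AS)\big].\end{aligned}$$
The three nonconstant terms are nonincreasing in $y$. For the first, this is because the column sums of $A$ are at most $1$. For the second, it is the induction hypothesis. For the third, it follows from (15) and $AS\le S$. Since $h$ is supermodular, $g_t\succeq h$.

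Problem $P(h,x)$ has value $W_t(x+\epsilon S)$ and least solution $x-w_t^*(x+\epsilon S)$. Lemma 2 therefore shows that $D_t$ is nonincreasing and that $w_t^*(x+\epsilon S)\ge w_t^*(x)$.

(iii) Choose $a$ and $r>0$ with $\gamma(a-r)+\gamma(a+r)>2\gamma(a)$. Then $d(z)=\gamma(z-r)-\gamma(z)$ is nonnegative, and $d(a)>d(a+r)$. Take $R=0$ and all $A_{ij}=1/2$. We compare the states $x=(2z+r,0)$ for $z=a$ and $z=a+r$.

Consider the stocks that can arise from these states within two periods, when the two cells pump at most $r$ and $1$ per period. Let $J$ be a compact interval containing all of them in its interior, and choose $m<\min_J\gamma$. Let $B_1$ have slope $p$ on $[0,r]$, let $B_2$ have slope
$$\lambda=\gamma(0)+\delta\,[d(a)+d(a+r)]/4$$
on $[0,\eta]$, and let both have slope $m$ thereafter. Here $p$ is large and $\eta\in(0,1)$ is small. By Lemma 1, the withdrawals in both periods are at most $r$ and $\eta$.

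In period $T$, cell 1 pumps $r$, so on the relevant stocks its value function has derivative $d$. The value function of cell 2 has Lipschitz constant at most $\max_{u\in J}[\gamma(u-\eta)-\gamma(u)]$ there, which tends to $0$ with $\eta$.

In period $T-1$, a sufficiently large $p$ forces $w_1=r$. The next stock in each cell is then $z-w_2/2$. As $\eta\to0$, the difference quotients of the objective in $w_2\in[0,\eta]$ converge uniformly to $\lambda-\gamma(0)-\delta d(z)/2$. This limit is negative for $z=a$ and positive for $z=a+r$. So, for small $\eta$, raising $x_1$ raises the optimal $w_2$ from $0$ to $\eta$. □

REMARK: The forward implication of Theorem 1 remains true when the cells overflow, that is, when $x_{t+1}=(A_ty_t+R_t)\wedge\bar x$ for an interior vector $\bar x$ of capacities. Lemma 1 is unchanged. In the induction we need only that $V_{t+1}(z\wedge\bar x)+\Gamma(z)$ be concave. With $p=\nabla\Gamma(\bar x)$, this function equals
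$$\big[W_{t+1}(z\wedge\bar x)-p\cdot(z\wedge\bar x)\big]+\big[\Gamma(z)-\Gamma(z\wedge\bar x)+p\cdot(z\wedge\bar x)\big].$$
On $\{u\le\bar x\}$, the function $W_{t+1}(u)-p\cdot u$ is concave and nondecreasing, so the first bracket is concave in $z$. The second is separable, with nonincreasing partial derivatives $\gamma_i(z_i\vee\bar x_i)$, so it too is concave. Costs above capacity are never incurred. The sufficient conditions of Theorem 2 therefore apply to costs that are positive over the whole physical range of heads.

## 4 Related Problems of Resource Allocation

The cost (2), and the device of adding its integral to the value function, are familiar in the theory of harvesting. Reed [12] uses them to obtain constant-escapement policies when the price is fixed, and Costello and Polasky [5] treat patches connected by dispersal. With a fixed price, the problem reduces to maximizing a one-period function analogous to $H$ plus a linear term. Theorem 1 shows that, for linear flows, the same function also governs the problem with general concave benefits, where that reduction is unavailable.

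The conditions of Theorem 2 have counterparts outside operations research. Concavity of the reciprocal of a second derivative is the condition that Latała and Oleszkiewicz [10] use to tensorize entropy functionals. The Cauchy–Schwarz step in our proof is the usual argument that a Markov kernel contracts Fisher information, and the special role of the logarithm in case (iii) parallels Čencov's characterization of that information [4]. The shift argument in Theorem 3(ii) resembles the use of $L^\natural$-convexity in inventory theory [14].

We have not found an exact condition for Property (d) when there are several cells. Theorem 3 gives only a sufficient one, and it requires that the aquifer have no bottom.
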